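\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\newcommand{\epb}{\bar\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Worst-Case Achievability--Converse Rate Gap for Memoryless Channels with Finite Input Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkayam and Feder bound the largest code size from both sides through the spectrum of the pairwise error probability. They control the rate gap between the two bounds at a fixed prior, assuming a log-concave spectrum. We remove this assumption and optimize the prior on both sides, for memoryless channels with a finite input alphabet $\cX$. At every blocklength $n$ and error probability $\ep\in(0,1)$, the gap is at most $\log\frac{n|\cX|+8}{\ep(1-\ep)}$ nats for every additive decoding metric that is almost surely finite on the transmitted word. Under maximum-likelihood decoding it is at most $\log\frac{\sqrt{n|\cX|+1}+5}{\ep}$ nats. Both directions are evaluated at the same $\ep$. The bounds do not depend on the transition law, the output alphabet or the input constraints. Examples attain both up to an additive term depending only on $\ep$. The worst-case gap is therefore $\log(n|\cX|)+O_\ep(1)$ under mismatch and $\frac12\log(n|\cX|)+O_\ep(1)$ in the matched case, where the worst channel may depend on $n$. The proofs replace log-concavity by an isoperimetric inequality for the channel noise.
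\end{abstract}

\begin{IEEEkeywords}
Finite blocklength, pairwise error probability, meta-converse, mismatched decoding, prior optimization, isoperimetry.
\end{IEEEkeywords}

\section{Introduction}

Finite-blocklength theory~\cite{PPV} locates the largest code size $M^*$ between a random-coding bound and a converse. The two are often numerically close. Proofs that they must be close usually go through separate asymptotic expansions, which require a fixed channel, regularity conditions and, for the converse, matched decoding.

Elkayam and Feder~\cite{EF} compare the bounds directly. For any decoding metric, the error probability of a code is a value of the distribution function $F$ of the negative logarithm of a dithered pairwise error probability (PEP). Their random-coding bound $\mathrm{RCU}^+$ is an exponential average of the same function. At error level $\ep$ this gives a converse rate $R_F$ and an achievable rate $R_P$, in nats per block.

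\subsection{The Rate Gap}

The rate-gap theorem of~\cite[Thm.~16]{EF} states that, at a fixed prior,
\begin{equation}\label{eq:EF}
0\le R_F-R_P\le\frac{-\log(1-\varsigma(R_P))}{\varsigma(R_F)},\qquad \varsigma=(\log F)',
\end{equation}
provided $F$ is $C^1$, $\log F$ is concave on $[R_P,\infty)$, $\varsigma(R_P)<1$ and $\varsigma(R_F)>0$. Log-concavity is left as an assumption there. It can fail for a constant-composition prior on the Z-channel (Remark~\ref{rem:fixed}). Moreover, a converse for all codes requires optimizing over all priors, and under mismatch little is known about the optimizer.

The obstacle is a plateau of the spectrum. If $F$ is nearly constant just below $R_F$, lowering the rate gains almost nothing to offset the loss of random coding. We determine how large a gap such plateaus can cause on a memoryless channel.

\subsection{Contributions}

All results concern memoryless, possibly nonstationary, channels with finite input alphabet $\cX$. Metrics are additive and almost surely finite on the transmitted word. Write $N=n|\cX|$.

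\begin{enumerate}
\item \textbf{An unconditional gap for optimized priors (Theorem~\ref{thm:main}).} The optimized rates differ by at most $\log N+O_\ep(1)$ for every such metric, and by at most $\frac12\log N+O_\ep(1)$ for the matched one. The constants are explicit and hold at every $n$.

\item \textbf{The gap at a fixed prior (Theorem~\ref{thm:fixed}).} Under matched decoding, a bound with leading term $\frac12\log n$ holds without changing the prior. This covers product priors, with a constant depending on their smallest letter probability, and constant-composition priors on stationary channels.

\item \textbf{Tightness (Theorem~\ref{thm:tight}).} Neither coefficient can be lowered. The coefficient $1$ is attained by a channel and metric that do not depend on $n$. The coefficient $\frac12$ is attained by a symmetric channel with noise level of order $1/n$.
\end{enumerate}

\subsection{Relation to Prior Work}

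General comparisons of the two directions allow a slack in the error probability. Splitting the kernel, as in~\cite{EF}, shows that random coding at level $\ep+\eta$ comes within $\log(1/\eta)$ of the converse at level $\ep$. Barman and Fawzi~\cite{BF} give a sharp comparison of success probabilities in the matched case, where the optimized converse is Matthews' nonsignaling linear program~\cite{Matthews}. Under mismatch, Somekh-Baruch's capacity formula~\cite{SB} identifies the two directions to first order at vanishing error; see~\cite{survey} for a survey. These results do not bound the gap at a common error level.

For a fixed discrete memoryless channel with positive dispersion and matched decoding, $\log M^*$ is known within $\frac12\log n+O(1)$~\cite{PPV,TT}. It is known within $O(1)$ under further conditions~\cite{Moulin,AW}. For the Gaussian channel the asymptotic gap has been narrowed to Euler's constant~\cite{gauss}. Where they apply, these constant-gap results are sharper than ours, as is~\eqref{eq:EF} when the slope is small and nearly constant. Their remainders depend on the channel. The bounds below are uniform in the channel, need no condition on dispersion or singularity, and cover mismatched decoding.

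Our isoperimetric tool belongs to the line of Margulis~\cite{Margulis} and Talagrand~\cite{Talagrand}. Its functional form and its induction are those of Bobkov~\cite{Bobkov} and Bobkov and G\"otze~\cite{BG}. We include a proof of the variant we need and claim no novelty for it. Tillich and Z\'emor~\cite{TZ} used such inequalities to study decoding error as a function of the noise level. Enlarging decoding sets and then thinning the code is an idea of Ahlswede and Dueck~\cite{AD}. The new step here is to bound the cost of a small fractional enlargement by applying PEP uniformity to shortened priors.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:iso} introduces shortening and the isoperimetric inequality. Section~\ref{sec:gap} proves the upper bounds, and Section~\ref{sec:examples} gives the matching examples. Logarithms are natural, $\ep\in(0,1)$ is fixed, and $\epb=1-\ep$.

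\section{The Error Spectrum of a Memoryless Channel}\label{sec:model}

\subsection{The model}

Codewords lie in an arbitrary nonempty set $\cS\subseteq\cX^n$, and a \emph{prior} is a distribution on $\cS$. Given $x$, the outputs $Y_k\sim W_k(\cdot\mid x_k)$ are independent, with values in standard Borel spaces. An \emph{additive metric} is
\[
q(x,y)=\sum_{k=1}^n q_k(x_k,y_k),
\]
where each $q_k$ is measurable with values in $[-\infty,\infty)$, and $q_k(a,\cdot)$ is finite $W_k(\cdot\mid a)$-almost surely. It is \emph{matched} if $e^{q_k(a,\cdot)}$ is a density of $W_k(\cdot\mid a)$ with respect to a measure not depending on $a$. The decoder maximizes $q$ and breaks ties uniformly at random. Let $M^*$ be the largest size of a code with average error probability at most $\ep$.

For a prior $Q$ and $u\in[0,1]$, the dithered PEP is
\[
p_Q(x,y,u)=Q\{x':q(x',y)>q(x,y)\}+u\,Q\{x':q(x',y)=q(x,y)\}.
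\]
Let $X\sim Q$, let $Y$ be its output, and let $U$ be independent and uniform on $[0,1]$. For $w>0$ and real $R$, put
\begin{align*}
G(Q;w)&=\PR\{p_Q(X,Y,U)\le w\},\\
F(Q;R)&=1-G(Q;e^{-R}),\\
P(Q;R)&=\E\min\{1,e^Rp_Q(X,Y,U)\}.
\end{align*}
The tie mass is at least $Q(X)>0$, so the PEP has no atoms and $F$ is the error spectrum of~\cite{EF}. With $w=e^{-R}$,
\begin{equation}\label{eq:avg}
1-P(Q;R)=\E(1-p_Q/w)^+=\frac1w\int_0^wG(Q;t)\,dt .
\end{equation}
Both $F$ and $P$ are continuous and nondecreasing in $R$, with limits $0$ and $1$, and $F\le P$. Define
\[
R_F(Q)=\max\{R:F(Q;R)\le\ep\},\qquad R_P(Q)=\max\{R:P(Q;R)\le\ep\},
\]
and let $R_F^*$ and $R_P^*$ be their suprema over priors.

\subsection{The bracket}

We use three results of~\cite[Lem.~2, Thms.~9 and~11]{EF}, valid for any metric. First, the PEP is uniform at every fixed output $y$:
\begin{equation}\label{eq:unif}
\sum_xQ(x)\,\PR\{p_Q(x,y,U)\le w\}=\min\{1,w\}.
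\end{equation}
Second, some code of size $\lceil e^R\rceil$ has error probability at most $P(Q;R)$. Third, a code of size $M$ with empirical distribution $Q$ has error probability exactly $F(Q;\log M)$. The last two give
\begin{equation}\label{eq:bracket}
R_P^*\le\log M^*\le R_F^* .
\end{equation}

\subsection{Main results}

\begin{theorem}[Rate gap with prior optimization]\label{thm:main}
Let $N=n|\cX|$ and
\[
\Lambda=
\begin{cases}
\log\dfrac{N+8}{\ep\epb}&\text{for an arbitrary additive metric},\\[10pt]
\log\dfrac{\sqrt{N+1}+5}{\ep}&\text{for the matched metric}.
\end{cases}
\]
For every prior $Q$ there is a prior $Q'$, supported within the support of $Q$, with $R_P(Q')\ge R_F(Q)-\Lambda$. Consequently
\[
R_F^*-\Lambda\le R_P^*\le\log M^*\le R_F^* .
\]
\end{theorem}

Call $Q$ \emph{balanced} if, for each $w$, the probability $\PR\{p_Q\le w\mid X=x\}$ is the same for all $x$ in its support. On a stationary channel with the matched metric, the uniform prior on a type class is balanced by permutation symmetry.

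\begin{theorem}[Rate gap at a fixed prior]\label{thm:fixed}
For the matched metric and a balanced prior $Q$,
\begin{equation}\label{eq:fixed}
0\le R_F(Q)-R_P(Q)\le\log\left(1+\max\left\{\sqrt{\frac{N+1}{\ep}},\ \frac{\sqrt{n+1}}{\ep}\right\}\right).
\end{equation}
The same holds for a product prior whose positive letter probabilities are at least $\pi_{\min}$, with $N$ replaced by $n/\pi_{\min}$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
Let $|\cX|=d+1\ge2$ and $\cS=\cX^n$.
\begin{enumerate}
\item[(i)] There are a stationary discrete channel and a real-valued additive metric, depending only on $d$ and $\ep$, such that for every $n$,
\[
R_F^*-R_P^*\ge\log\frac{nd\,\epb}{2}.
\]
\item[(ii)] For every $n$ there is a stationary discrete channel such that, under matched decoding,
\[
R_F^*-R_P^*\ge\frac12\log\frac{nd\,\epb}{\ep}.
\]
\end{enumerate}
\end{theorem}

\section{Shortening and Isoperimetry}\label{sec:iso}

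\subsection{Shortened priors}

In this section and the next, fix a prior $Q$ and consider only words in its support. Set $R=R_F(Q)$ and $w=e^{-R}$, so that $G(Q;w)=\epb$ and $w<1$. Define the acceptance function and its conditional mean,
\[
f(x,y)=\PR\{p_Q(x,y,U)\le w\},\qquad \beta(x)=\E[f(X,Y)\mid X=x].
\]
Since $\E\beta(X)=\epb$, the quantities $\sigma^2=\Var\beta(X)$ and $v=\E[\beta(X)(1-\beta(X))]$ satisfy
\begin{equation}\label{eq:split}
\sigma^2+v=\ep\epb .
\end{equation}

Shortening at coordinate $k$ keeps only the competitors that agree with the transmitted word there. With $q^{(k)}=\sum_{j\ne k}q_j$, put
\begin{align*}
p_k(x,y,u)={}&Q\{x':x'_k=x_k,\ q^{(k)}(x',y)>q^{(k)}(x,y)\}\\
&+u\,Q\{x':x'_k=x_k,\ q^{(k)}(x',y)=q^{(k)}(x,y)\},
\end{align*}
and let $g_k(x,y)=\PR\{p_k(x,y,U)\le w\}$. Write $\pi_{k,a}=Q\{x:x_k=a\}$. When $\pi_{k,a}>0$, let $Q_{k,a}$ be $Q$ conditioned on $x_k=a$.

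\begin{lemma}[Shortening]\label{lem:short}
For each $k$:
\begin{enumerate}
\item[(i)] $g_k(x,y)$ does not depend on $y_k$, and $g_k(X,Y)\ge f(X,Y)$ almost surely;
\item[(ii)] $G(Q_{k,a};w/\pi_{k,a})=\E[g_k(X,Y)\mid X_k=a]$;
\item[(iii)] $\sum_xQ(x)g_k(x,y)\le|\cX|\,w$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The definition of $p_k$ does not involve $y_k$. Almost surely $q_k(X_k,Y_k)$ is finite. In that case $q$ and $q^{(k)}$ order the words with $x'_k=X_k$ in the same way. Hence $p_k\le p_Q$, and $p_k=\pi_{k,a}\,p_{Q_{k,a}}$ when $X_k=a$. This proves (i) and (ii).

For (iii), apply~\eqref{eq:unif} to the prior $Q_{k,a}$ and the metric $q^{(k)}$. The words with $x_k=a$ contribute $\min\{\pi_{k,a},w\}\le w$ to the sum.
\end{IEEEproof}

\subsection{The boundary of the acceptance function}

\begin{lemma}[Isoperimetric inequality]\label{lem:iso}
Let $Z_1,\dots,Z_n$ be independent, and let $\varphi,\psi_1,\dots,\psi_n$ be measurable $[0,1]$-valued functions of them. Suppose that $\psi_k$ does not depend on $Z_k$ and that $\psi_k\ge\varphi$ almost surely. With $I(t)=t(1-t)$,
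\[
I(\E\varphi)\le\E\Bigl(I(\varphi)^2+\sum_{k=1}^n(\psi_k-\varphi)^2\Bigr)^{1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:iso}. Define
\[
D_0=f(1-f),\qquad D_k=(g_k-f)^+\quad(1\le k\le n),\qquad \Gamma=\Bigl(\sum_{k=0}^nD_k^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:short}(i), Lemma~\ref{lem:iso} applies conditionally on $X=x$, with $Z_k=Y_k$. Averaging over $x$ gives
\begin{equation}\label{eq:boundary}
v\le\E\,\Gamma(X,Y)\le\sum_{k=0}^n\E D_k(X,Y).
\end{equation}
For an arbitrary metric we use the bound by the sum, and shorten at one coordinate. For the matched metric we use the bound by $\E\Gamma$, which treats all coordinates at once and produces the square root.

\section{The Rate Gap Without Log-Concavity}\label{sec:gap}

\subsection{Backing off and reweighting}

Say that a prior $Q'$ \emph{attains the factor} $B>0$ if $R_P(Q')\ge R-\log B$. By~\eqref{eq:avg}, this is equivalent to
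\begin{equation}\label{eq:factor}
\int_0^BG(Q';tw)\,dt\ge B\epb .
\end{equation}

\begin{lemma}[Back-off]\label{lem:back}
If $G(Q';cw)\ge\epb+\Delta$ with $c,\Delta>0$, then $Q'$ attains the factor $B=c(\epb+\Delta)/\Delta$.
\end{lemma}

\begin{IEEEproof}
The integral in~\eqref{eq:factor} is at least $(B-c)(\epb+\Delta)=B\epb$.
\end{IEEEproof}

Let $\widetilde Q(x)=Q(x)(1+\beta(x))/(1+\epb)$, a prior that favors the more reliable words. The prior in Theorem~\ref{thm:main} will be one of the at most $N+2$ candidates $Q$, $\widetilde Q$ and $Q_{k,a}$. Let $B_*$ be the smallest factor attained by a candidate, that is, the minimum of $e^{R-R_P(Q')}$ over them. We must show $\log B_*\le\Lambda$.

\begin{lemma}[Reweighting]\label{lem:tilt}
$\sigma^2\le4\epb/B_*$.
\end{lemma}

\begin{IEEEproof}
Assume $\sigma^2>0$ and put $c=2/(1+\epb)$. Since $\widetilde Q\le cQ$, we have $p_{\widetilde Q}\le c\,p_Q$ pointwise. Therefore
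\[
G(\widetilde Q;cw)\ge\sum_x\widetilde Q(x)\beta(x)=\epb+\Delta,\qquad \Delta=\frac{\sigma^2}{1+\epb}.
\]
By~\eqref{eq:split}, $\Delta\le\epb$. Lemma~\ref{lem:back} gives $B_*\le2(\epb+\Delta)/\sigma^2\le4\epb/\sigma^2$.
\end{IEEEproof}

\subsection{Arbitrary additive metrics}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, arbitrary metric]
Write $\Delta_k=\E D_k(X,Y)$. We bound each $\Delta_k$ in terms of $B_*$.

Consider first $k=0$. If $p_Q(x,y,u)=A+uH$, then $f(x,y)$ is $(w-A)/H$ clipped to $[0,1]$. Since $2w-A\ge2(w-A)$, the acceptance function at threshold $2w$ is at least $\min\{1,2f\}\ge f+D_0$. Thus $G(Q;2w)\ge\epb+\Delta_0$. If $\Delta_0>0$, Lemma~\ref{lem:back} gives $B_*\le2(\epb+\Delta_0)/\Delta_0$. In all cases $\Delta_0\le4/B_*$.

Now let $k\ge1$ and $\beta_{k,a}=\E[g_k(X,Y)\mid X_k=a]$. If $\beta_{k,a}>\epb$, Lemmas~\ref{lem:short}(ii) and~\ref{lem:back} give
\[
B_*\le\frac{\beta_{k,a}}{\pi_{k,a}(\beta_{k,a}-\epb)} .
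\]
Hence $\pi_{k,a}(\beta_{k,a}-\epb)\le1/B_*$, which also holds when $\beta_{k,a}\le\epb$. Summing over $a$ yields $\Delta_k\le|\cX|/B_*$.

Combining these bounds with~\eqref{eq:split},~\eqref{eq:boundary} and Lemma~\ref{lem:tilt},
\[
\ep\epb\le\sigma^2+\sum_{k=0}^n\Delta_k\le\frac{8+n|\cX|}{B_*}.
\]
This is $\log B_*\le\Lambda$. The last assertion of the theorem follows by taking the supremum over $Q$ and using~\eqref{eq:bracket}.
\end{IEEEproof}

\subsection{The matched case}

For the matched metric, thresholding the PEP is an optimal test, so any other test bounds the spectrum. This is one direction of the reverse-channel identity~\cite[Thm.~6]{EF}.

\begin{lemma}[Comparison with a test]\label{lem:test}
Let the metric be matched. If $0\le\phi\le1$ is measurable and $\sum_xQ(x)\phi(x,y)\le w'$ for every $y$, then $G(Q;w')\ge\E\phi(X,Y)$.
\end{lemma}

\begin{IEEEproof}
We may assume $w'<1$. Let $f'$ be the acceptance function at threshold $w'$, and fix $y$. There is a level $\tau\ge0$ such that $f'=1$ where $e^{q}>\tau$ and $f'=0$ where $e^{q}<\tau$. By~\eqref{eq:unif},
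\[
\sum_xQ(x)(f'-\phi)\,e^{q(x,y)}\ge\tau\sum_xQ(x)(f'-\phi)\ge0 .
\]
Integrate over $y$.
\end{IEEEproof}

The next statement takes the place of log-concavity. It forces a minimum growth of $G$ on a window of about $\frac12\log n$ nats.

\begin{proposition}[Growth of the spectrum]\label{prop:growth}
Let the metric be matched and put $S=(N+1)/\sqrt{n+1}$. For all $s\ge0$,
\begin{equation}\label{eq:growth}
G\bigl(Q;(1+s)w\bigr)\ge\epb+\frac{v}{N+1}\min\{s,S\}.
\end{equation}
If $v>0$, then $Q$ attains the factor $1+T$, where
\begin{equation}\label{eq:T}
T=\max\Bigl\{\sqrt{(N+1)\epb/v},\ \sqrt{n+1}\;\epb/v\Bigr\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
By monotonicity it suffices to prove~\eqref{eq:growth} for $s\le S$. Take
\[
\phi=f+\frac{s}{N+1}\,\Gamma .
\]
Every $D_k$ is at most $1-f$, so $\Gamma\le\sqrt{n+1}\,(1-f)$ and $\phi\le1$. Also $\Gamma\le\sum_{k\ge0}D_k\le f+\sum_{k\ge1}g_k$. By~\eqref{eq:unif} and Lemma~\ref{lem:short}(iii),
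\[
\sum_xQ(x)\phi(x,y)\le w+\frac{s}{N+1}(N+1)w=(1+s)w .
\]
Lemma~\ref{lem:test} and~\eqref{eq:boundary} now give~\eqref{eq:growth}.

For $0<t\le1$, the test $tf$ gives $G(Q;tw)\ge t\epb$. Since $\int_0^T\min\{s,S\}\,ds\ge\frac12T\min\{T,S\}$, we obtain
\[
\int_0^{1+T}G(Q;tw)\,dt\ge\frac{\epb}2+T\epb+\frac{v\,\min\{T^2,TS\}}{2(N+1)} .
\]
By~\eqref{eq:T}, both $T^2$ and $TS$ are at least $(N+1)\epb/v$. The last term is therefore at least $\epb/2$, and~\eqref{eq:factor} holds with $B=1+T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, matched metric]
Suppose $v>0$. Since $v\le\epb$ and $n\le N$, we have $1+T\le(1+\sqrt{N+1})\epb/v$. Thus $v\le(1+\sqrt{N+1})\epb/B_*$, which also holds when $v=0$. Adding Lemma~\ref{lem:tilt} and using~\eqref{eq:split} gives $\ep\le(\sqrt{N+1}+5)/B_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
For a balanced prior, $\sigma^2=0$ and $\epb/v=1/\ep$. Substitute this in~\eqref{eq:T}.

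For $Q=\prod_kQ_k$, let $p^{(k)}$ be the PEP with coordinate $k$ deleted from the word, the prior and the metric. Then $p_k=Q_k(x_k)\,p^{(k)}$. Replace $g_k$ by
\[
\hat g_k(x,y)=\PR\{p^{(k)}(x,y,U)\le w/\pi_{\min}\}\ge g_k(x,y).
\]
This function depends on neither $x_k$ nor $y_k$, and $\sum_xQ(x)\hat g_k(x,y)\le w/\pi_{\min}$ by~\eqref{eq:unif}. Lemma~\ref{lem:iso}, applied to the independent pairs $Z_k=(X_k,Y_k)$, gives $\E\Gamma\ge\ep\epb$ for the new $\Gamma$. The proof of Proposition~\ref{prop:growth} therefore applies with $n/\pi_{\min}$ in place of $N$ and $\ep\epb$ in place of $v$.
\end{IEEEproof}

\section{Worked Examples: Tightness of the Bounds}\label{sec:examples}

\subsection{A mismatched decoder with gap $\log n$}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}(i)]
Let $\cX=\{0,1,\dots,d\}$. The input $0$ is always received as $0$. An input $a\ne0$ is received as $a$ with probability $\epb$, and as a separate symbol $a^\circ$ with probability $\ep$. Put $K=8/\ep$. The per-letter metric is $q(0,\cdot)=0$ and, for $a\ne0$,
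\[
q(a,a)=2,\qquad q(a,a^\circ)=-K,\qquad q(a,y)=1\ \text{ otherwise}.
\]

Consider the code of all $nd$ words of Hamming weight one. With probability $\epb$ the transmitted word scores $2$ and every other codeword scores $1$. Hence $R_F^*\ge\log M^*\ge\log(nd)$.

We next show that, whichever $x\in\cX^n$ is sent, each $x'\ne x$ has strictly larger metric with probability at least $\ep$. Let $t$ be the number of coordinates with $x_k\ne0$ and $x'_k\ne x_k$. Every other disagreement adds $1$ to $q(x',Y)-q(x,Y)$, which settles the case $t=0$. For $t\ge1$ the difference is at least $KJ-2t$, with $J\sim\mathrm{Bin}(t,\ep)$. If $t<4/\ep$, it is positive when $J\ge1$, an event of probability at least $\ep$. If $t\ge4/\ep$, it is positive when $J>t\ep/2$, and Chebyshev's inequality gives $\PR\{J\le t\ep/2\}\le4\epb/(t\ep)\le\epb$.

Now take any prior $Q$ and any real $M\ge2/\epb$, and condition on $X=x$. Put $h=MQ(x)>0$, and let $L$ be $M$ times the $Q$-mass of the words that strictly beat $x$. Then $Mp_Q\ge L+Uh$, where $0\le L\le M-h$, $\E L\ge\ep(M-h)$, and $L$ is independent of $U$.

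If $M-h\ge1$, put $\theta=L/(M-h)$. Concavity in $L$ gives
\[
\min\{1,L+Uh\}\ge\theta+(1-\theta)\min\{1,Uh\}.
\]
The mean of the right side is at least $\ep+\epb\,\E\min\{1,Uh\}>\ep$. If $M-h<1$, then $h>1/\epb$ and $\E\min\{1,Uh\}=1-1/(2h)>\ep$.

Thus $P(Q;\log M)>\ep$ for every $Q$, and $R_P^*\le\log(2/\epb)$.
\end{IEEEproof}

The codes in this example have polynomial size. Appendix~\ref{app:rate} obtains the same gap at one bit per channel use, with a channel and metric that depend on $n$.

\subsection{Matched decoders with gap $\frac12\log n$}

\begin{lemma}[Plateau]\label{lem:plateau}
Let $w_0>0$ and $0<\rho\le1$. If
\begin{equation}\label{eq:plateau}
G(Q;tw_0)\le\epb\,(\min\{1,t\}+\rho t)\qquad\text{for all }t>0,
\end{equation}
then $R_P(Q)\le-\log w_0-\frac12\log(1/\rho)$.
\end{lemma}

\begin{IEEEproof}
Write $e^{-R_P(Q)}=Bw_0$. By~\eqref{eq:avg}, $\int_0^B(\min\{1,t\}+\rho t)\,dt\ge B$. For $B<1$ the integral is at most $B^2<B$, so $B\ge1$. The inequality then reads $B-\frac12+\frac12\rho B^2\ge B$, that is, $B\ge\rho^{-1/2}$.
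\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}(ii)]
Put $\rho=\ep/(nd\,\epb)$. If $\rho>1$ there is nothing to prove. Otherwise take the $(d+1)$-ary symmetric channel whose symbol error probability $p$ satisfies $(1-p)^n=\epb$. Bernoulli's inequality gives
\[
\frac{p}{d(1-p)}=\frac{\epb^{\,-1/n}-1}{d}\le\rho .
\]
Hence the block channel has $W(x\mid x)=\epb$ and $W(y\mid x)\le\rho\epb$ for $y\ne x$. The code $\cX^n$ has error probability at most $\ep$, so $R_F^*\ge-\log w_0$ with $w_0=|\cX|^{-n}$.

For any prior, let $f$ be the acceptance function at threshold $tw_0$, and put $s(x)=\sum_yf(x,y)$. Summing~\eqref{eq:unif} over $y$ gives $\E s(X)\le t$. Moreover,
\[
\sum_yW(y\mid x)f(x,y)\le\epb\,\bigl(\min\{1,s(x)\}+\rho\,s(x)\bigr).
\]
Jensen's inequality gives~\eqref{eq:plateau} for every prior, and Lemma~\ref{lem:plateau} completes the proof.
\end{IEEEproof}

\begin{remark}[Fixed priors]\label{rem:fixed}
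The coefficient in Theorem~\ref{thm:fixed} is attained on a fixed channel. Take the Z-channel that turns $1$ into $0$ with probability $\ep$, and the uniform prior on words of weight one. Then
\[
G(Q;w)=\epb\min\{1,nw\}+\ep\min\{1,w\}.
\]
For $n\ge2$ the log-slope of $F$ jumps upward at $R=\log n$, so the spectrum is not log-concave. Here $R_F(Q)\ge\log n$, and Lemma~\ref{lem:plateau} with $w_0=1/n$ gives a gap of at least $\frac12\log(n\epb/\ep)$.

For a general prior, the passage from $Q$ to $Q'$ in Theorem~\ref{thm:main} is necessary. On the noiseless binary channel, give one word mass $\ep$ and each other word mass $w_0=\epb/(2^n-1)$. Then $R_F(Q)\ge-\log w_0$, and~\eqref{eq:plateau} holds with $\rho=1/(2^n-1)$. The gap at this prior is at least $\frac12\log(2^n-1)$.
\end{remark}

\begin{remark}[Channels with memory]
No logarithmic bound holds for arbitrary channels on $\{0,1\}^n$. Apply Theorem~\ref{thm:tight}(ii) with one channel use and an alphabet of $2^n$ letters. The gap is at least $\frac n2\log2-O_\ep(1)$.
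\end{remark}

\begin{remark}[The linear program and the best code]
In the matched case with finite alphabets, $\lfloor e^{R_F^*}\rfloor$ is the largest size of a nonsignaling-assisted code~\cite{Matthews}. By Theorem~\ref{thm:main}, such assistance multiplies the number of messages by at most $(\sqrt{N+1}+5)/\ep$ at the same error probability.

For $n=1$ this order is attained. Add erasures to the pair channel of~\cite{CLMW}: with probability $\ep$ the output is an erasure, and otherwise it is the unordered pair $\{x,x'\}$, with $x'$ uniform among the other $d$ letters. The uniform prior gives $e^{R_F^*}\ge(d+1)/2$. A code with $M$ codewords, $m$ of them distinct, has success probability
\[
\frac1M\Bigl[\ep+\epb\Bigl(m-\frac{m(m-1)}{2d}\Bigr)\Bigr].
\]
This is at least $\epb$ only if $M-m+m(m-1)/(2d)\le\ep/\epb$. Hence $M^*=O_\ep(\sqrt d)$.
\end{remark}

\section{Conclusion}

\emph{On memoryless channels with finite input alphabet, the optimized bracket is narrow without any assumption on the shape of the spectrum.} For the additive metrics of Section~\ref{sec:model}, it determines $\log M^*$ within an explicit logarithmic term at every blocklength.

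\emph{Matched decoding halves the worst-case width.} The width is $\log(n|\cX|)+O_\ep(1)$ in general and $\frac12\log(n|\cX|)+O_\ep(1)$ in the matched case.

We have not determined the best dependence on $\ep$. The argument also does not cover continuous input alphabets, where fixing a coordinate can remove all the prior mass.

\appendices

\section{The Isoperimetric Inequality}\label{app:iso}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:iso}]
\emph{Step 1 (one coordinate).} Here $\psi_1$ is a constant. Put $a=I(\varphi)$ and $b=\psi_1-\varphi\in[0,1-\varphi]$. Then
\[
\sqrt{a^2+b^2}+a\le(1-\varphi)\bigl(\sqrt{1+\varphi^2}+\varphi\bigr)=\frac{1-\varphi}{\sqrt{1+\varphi^2}-\varphi}\le1 .
\]
Multiplying by $\sqrt{a^2+b^2}-a$ gives $a+b^2\le\sqrt{a^2+b^2}$. Since $\E b^2\ge\Var\varphi$,
\[
\E\sqrt{a^2+b^2}\ge\E I(\varphi)+\Var\varphi=I(\E\varphi).
\]

\emph{Step 2 (induction).} Let $\E_j$ denote conditional expectation given $Z_1,\dots,Z_j$. Put $\varphi_j=\E_j\varphi$, $b_{k,j}=\E_j(\psi_k-\varphi)$, and
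\[
\Psi_j=\Bigl(I(\varphi_j)^2+\sum_{k\le j}b_{k,j}^2\Bigr)^{1/2}.
\]
By independence, $\E_j\psi_j$ depends only on $Z_1,\dots,Z_{j-1}$. It also dominates $\varphi_j$. Step 1, applied conditionally on these variables, gives
\[
I(\varphi_{j-1})\le\E_{j-1}\bigl(I(\varphi_j)^2+b_{j,j}^2\bigr)^{1/2}.
\]
For $k<j$ we have $b_{k,j-1}=\E_{j-1}b_{k,j}$. Jensen's inequality for the Euclidean norm now yields $\Psi_{j-1}\le\E_{j-1}\Psi_j$. Hence $\Psi_0\le\E\Psi_n$, which is the claim.
\end{IEEEproof}

\section{The Mismatched Gap at Positive Rate}\label{app:rate}

\begin{proposition}[Positive rate]
For all sufficiently large $n$ there are a binary-input memoryless channel and a real-valued additive metric with $M^*\ge2^n$ and $R_P^*\le n\log2-\log(n\epb/2)$.
\end{proposition}

\begin{IEEEproof}
Let $Y_k=(x_k,V_k)$, where the flags $V_k$ are i.i.d.\ Bernoulli$(p)$, independent of the input, and $(1-p)^n=\epb$. A candidate scores $0$ where it agrees with the received bit. A disagreement scores $-1$ at an unflagged position and $n$ at a flagged one. Thus a candidate that disagrees at any flagged position beats the transmitted word. The code $\{0,1\}^n$ has error probability $\ep$.

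Fix a prior $Q$ and put $M=2^{n+1}/(n\epb)$. Let $\mathcal J$ be the set of coordinates at which both letters have $Q$-mass at least $1/M$, and write $|\mathcal J|=n-i$. A flag in $\mathcal J$ forces $Mp_Q\ge1$, and always $p_Q\ge UQ(X)$. Using $\E(1-Uh)^+\le1/(1+h/2)$ for $h\ge0$, we obtain
\[
1-P(Q;\log M)\le(1-p)^{n-i}\sum_x\frac{Q(x)}{1+MQ(x)/2}.
\]
Choose a most likely letter at each coordinate outside $\mathcal J$. The $2^{n-i}$ words with these letters carry all but at most $n/M$ of the mass. Each summand is increasing and concave in $Q(x)$, so these words contribute at most
\[
\frac1{1+M2^{i-n-1}}\le\frac{n\epb}{n\epb+i+1}
\]
to the sum. By Bernoulli's inequality, $(1-p)^{n-i}=\epb\cdot\epb^{\,-i/n}\le\epb\,(1+i/(n\epb))$. Therefore
\[
1-P(Q;\log M)\le\epb\,\frac{n\epb+i}{n\epb+i+1}+\frac nM\le\epb-\frac{\epb}{2n+1}+\frac nM .
\]
For large $n$ this is less than $\epb$, uniformly in $Q$. Hence $R_P^*\le\log M$.
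\end{IEEEproof}

\end{document}
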